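\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\fbins}{\{0,1\}^*}
\newcommand{\infbins}{\{0,1\}^{\omega}}
\newcommand{\ILFST}{\mathrm{ILFST}}
\newcommand{\ILPDC}{\mathrm{ILPDC}}
\newcommand{\ILUPDC}{\mathrm{ILUPDC}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\dimFS}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\DimFS}{\mathrm{Dim}_{\mathrm{FS}}}
\newcommand{\DFS}[1]{D_{\mathrm{FS}}^{#1}}
\newcommand{\FSd}{\textup{FS-depth}}
\newcommand{\PDd}{\textup{PD-depth}}
\newcommand{\LZd}{\textup{LZ-depth}}
\newcommand{\PDio}{\textup{PD-depth}^{\mathrm{io}}}
\newcommand{\LZio}{\textup{LZ-depth}^{\mathrm{io}}}
\newcommand{\pre}{\upharpoonright}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
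\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Joint Range of Finite-State, Pushdown and Lempel-Ziv Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how three feasible versions of Bennett's logical depth constrain one another. Jordon and Moser compared finite-state, pushdown and Lempel-Ziv depth in pairs by means of examples. We find all values that the three depth levels can take simultaneously on a binary sequence. We use their model, in which pushdown compressors make a bounded number of moves per input bit, and the standard pointer coding for Lempel-Ziv 78. Non-negative reals $f,p,l$ are the finite-state, pushdown and Lempel-Ziv depth levels of some sequence if and only if $f+2p\le1$ and $f+l\le1$. More generally, these three levels, the infinitely often versions of the last two, and the two finite-state dimensions together fill an explicit seven-dimensional polytope. Every computable point of it is attained by a computable sequence. It follows that all eight combinations of being deep or shallow in the three senses occur, while every finite-state deep sequence is both infinitely often pushdown deep and infinitely often Lempel-Ziv deep.
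\end{abstract}

\section{Introduction}

Bennett's logical depth \cite{Bennett} was proposed in 1988 as a way to tell organised objects apart from both trivial and random ones. An object is deep if it has regularities that can be used only by an observer with substantial resources. The original definition rests on Kolmogorov complexity, but the idea applies to any weak and strong class of compression algorithms \cite{Moser}. A sequence is then deep if each weak algorithm is beaten by a strong one by $\alpha n$ bits on prefixes of length $n$, for some fixed $\alpha>0$. The supremum of such $\alpha$ is the \emph{depth level}. One may ask for the gain on almost every (a.e.) prefix or only infinitely often (i.o.).

Three notions of this kind concern us. Finite-state depth (FS-depth), due to Doty and Moser \cite{DM07}, is an i.o.\ notion that compares small finite-state transducers with larger ones. Following their earlier study \cite{JM20}, Jordon and Moser \cite{JM} defined two a.e.\ notions. Pushdown depth (PD-depth) compares pushdown compressors having a unary stack with those having a binary stack. Lempel-Ziv depth (LZ-depth) compares finite-state compressors with the Lempel-Ziv 78 algorithm \cite{ZL}.

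The main results of \cite{JM} are separations. There is a sequence with FS-depth level $1$ that is neither PD-deep nor LZ-deep, although it is i.o.\ LZ-deep. Constructions from \cite{LS,MMP} give LZ-deep sequences that are not FS-deep or not PD-deep. In the remaining directions the separations are approximate. For each $0<\beta<1/2$, one sequence has PD-depth at least $1/2-\beta$ and FS-depth below $\beta$, and another has PD-depth at least $1/2-\beta$ and LZ-depth below $\beta$. These examples use a string followed by its reversal, as do the earlier comparisons of pushdown and finite-state dimension \cite{DN} and of pushdown and Lempel-Ziv compression \cite{AMM,MMP}. More recently, Carton and Perifel \cite{CP} showed that a deterministic pushdown transducer can compress a normal sequence over an alphabet of at least seven letters.

In this paper we replace the individual separations by a description of everything that can occur. We keep the setting of \cite{JM}: sequences are binary, and pushdown compressors are information lossless and make a bounded number of $\lambda$-transitions per bit. For a sequence, let $d$ and $d^*$ be its finite-state dimension and strong dimension. Let $f,p,l$ be its FS-, PD- and LZ-depth levels, and let $p^*,l^*$ be the i.o.\ versions of $p,l$. Theorem~\ref{thm:main} shows that seven real numbers arise in this way if and only if
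\begin{equation}\label{eq:polytope}
\begin{gathered}
0\le f\le d^*-d,\qquad d^*\le1,\\
0\le p\le \frac d2,\qquad f+p\le p^*\le\frac{d^*+f}{2},\\
0\le l\le d,\qquad f+l\le l^*\le d^*.
\end{gathered}
\end{equation}
All seven values are attained exactly. If they are computable, the sequence can be chosen computable.

In particular, the three levels of \cite{JM} range over the pyramid
\[
f,p,l\ge0,\qquad f+2p\le1,\qquad f+l\le1.
\]
Thus PD-depth and LZ-depth place no restriction on each other, while each trades off linearly against FS-depth. The two approximate separations above are replaced by the single point $(0,1/2,0)$. The i.o.\ levels behave differently, as FS-depth adds to them. Every FS-deep sequence is i.o.\ PD-deep and i.o.\ LZ-deep, so a sequence can be FS-deep and shallow in the other two senses only because the quantifiers differ. The i.o.\ PD-depth level can exceed $1/2$, but only by half of the FS-depth level.

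The proof measures every compressor against the sum of the Kolmogorov complexities of the aligned blocks of its input. Such sums appear in Shen's treatment of normality \cite{Shen}, and they play the role of the block entropies of \cite{ZL}. For a pushdown compressor we record which blocks pass stack contents to which later blocks. The resulting graph has no crossings. This limits what a stack can save, and shows that it saves almost nothing on the powers of a suitably long incompressible string. To reach each point of \eqref{eq:polytope} we interleave six kinds of segments in prescribed proportions.

Several ingredients of the construction come from earlier work. FS-depth is produced by repeating a fixed random string over long stages, as in \cite{DM07,JM}. Mirrored strings and repeated random strings are used in \cite{MMP} to favour the stack and the dictionary respectively. Our pushdown compressor is a block version of the cancellation rule of \cite{CP}.

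\section{Preliminaries}

\subsection{Notation}

Strings are elements of $\fbins$, sequences are elements of $\infbins$, and $\log$ is the base $2$ logarithm. The length of $x$ is $|x|$, its reversal is $x^{-1}$, and $S\pre n$ consists of the first $n$ bits of $S$.

A \emph{cost function} is a map $F:\fbins\to[0,\infty)$ with $F(x)=O(|x|+1)$. When a sequence $S$ is fixed we write
\[
F[n]=\frac{F(S\pre n)}{n},\qquad \rho(F)=\liminf_{n\to\infty}F[n],\qquad R(F)=\limsup_{n\to\infty}F[n],
\]
and similarly for differences of cost functions. In this notation a compressor $C$ stands for the cost function $x\mapsto|C(x)|$. We often use the elementary inequalities
\begin{equation}\label{eq:lim}
\begin{gathered}
\rho(F-G)\le\rho(F)-\rho(G),\qquad R(F-G)\le R(F)-\rho(G),\\
R(F-H)\ge R(F-G)+\rho(G-H).
\end{gathered}
\end{equation}

We write $K(w)$ for the \emph{prefix-free} Kolmogorov complexity of $w$, and fix a shortest program $\pi(w)$ for each $w$. There is a constant $\gamma_0$ such that, with $\varepsilon_m=\gamma_0(\log m)/m$, every $m\ge2$ and every string $r$ whose length divides $m$ satisfy
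\begin{equation}\label{eq:Kupper}
K(0^m)\le m\varepsilon_m,\qquad K\big(r^{m/|r|}\big)\le|r|+m\varepsilon_m.
\end{equation}

To obtain computable sequences we use a decidable form of incompressibility. Fix a universal machine $V$ which takes a program and an auxiliary string, and which simulates any other machine with a constant increase in program length and a polynomial slowdown.

\begin{definition}
A string $u$ is \emph{fresh over} $v$ if $2\le|u|\le|v|$ and no program shorter than $u$ makes $V$, given $v$, output $u$ within $2^{|v|^2}$ steps.
\end{definition}

\begin{remark}\label{rem:fresh}
By counting, strings fresh over $v$ exist at every length from $2$ to $|v|$, and one can be found by exhaustive search. Suppose that $u$ is fresh over $v$, and that a fixed algorithm recovers $u$ from $v$ and a description $y$ in time $2^{O(|v|)}$. Then $|y|\ge|u|-O(1)$, with a constant depending only on the algorithm. For long $v$ this follows from universality, and for the finitely many other $v$ it follows from $|u|\le|v|$. Every decoding procedure that we apply to a fresh string runs within this time.
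\end{remark}

\subsection{Finite-State Transducers}

A \emph{finite-state transducer} (FST) $T$ is a deterministic finite automaton over $\{0,1\}$ that prints a binary string on each transition. Its total output on $x$ is $T(x)$. It is \emph{information lossless} (an ILFST) if $x$ is determined by $T(x)$ together with the final state.

Fix a binary representation of FSTs, for instance that of \cite{JM}. The \emph{$k$-finite-state complexity} $\DFS{k}(x)$ is the least $|y|$ such that $T(y)=x$ for some FST $T$ with a description of at most $k$ bits. It is non-increasing in $k$. We only consider $k$ large enough to describe the identity transducer, so that $\DFS k(x)\le|x|$. This does not affect any depth level.

The \emph{finite-state dimension} \cite{DLLM} and \emph{finite-state strong dimension} \cite{AHLM} of $S$ are
\[
\dimFS(S)=\inf_{T\in\ILFST}\rho(T),\qquad \DimFS(S)=\inf_{T\in\ILFST}R(T).
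\]
A sequence is normal if and only if its finite-state dimension is $1$ (see \cite{BH}).

\subsection{Pushdown Compressors}

We follow \cite{JM}. A \emph{pushdown compressor} (PDC) $C$ is a deterministic machine, defined on all inputs, with finitely many states and a stack over $\{0,1,z_0\}$. The symbol $z_0$ occurs only at the bottom and is never removed. A transition inspects the state and the top symbol, changes the state, and replaces the top symbol by a string. It either reads an input bit and prints a binary string, or it is a \emph{$\lambda$-transition}, which reads and prints nothing. The number of consecutive $\lambda$-transitions is bounded by a constant depending on $C$. The compressors that we construct have no $\lambda$-transitions at all.

A \emph{step} consists of reading one bit and then making all available $\lambda$-transitions. We call $C$ \emph{information lossless} (an ILPDC) if $x$ is determined by the output $C(x)$ together with the state after the last step. An ILUPDC is an ILPDC whose stack alphabet is $\{0,z_0\}$. Thus $\ILFST\subseteq\ILUPDC\subseteq\ILPDC$.

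We use the standard device of grouping stack symbols. Choose $s$ so that the stack has height at most $s$ before the first step, and so that every step touches only the top $s$ symbols and changes the height by at most $s$. Imagine $s-1$ dummy symbols below $z_0$, and let $H\ge s$ be the resulting height. The top $s+(H\bmod s)$ symbols form the \emph{buffer}. The rest is cut into \emph{chunks} of $s$ symbols. The \emph{control} is the pair consisting of the state and the buffer, and it has finitely many values.

Initially there are no chunks. Each step pushes one chunk, pops one chunk, or leaves the chunks alone. The control and the input bit determine which of these happens, the output, and the chunk pushed, if any. Together with the chunk popped, if any, they determine the next control.

The next lemma says that a piece of the input can be decoded from the part of the stack that it consumes.

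\begin{lemma}\label{lem:decode}
Let $C\in\ILPDC$. Suppose that after some input $C$ has control $\sigma$, and let $Z$ be a possibly empty list of its topmost chunks. Suppose that $C$ next reads $w$ without popping a chunk below $Z$. Then $w$ can be computed from $\sigma$, $Z$, $|w|$, the output printed on $w$ and the state reached, by simulating $C$ on the $2^{|w|}$ strings of that length.
\end{lemma}

\begin{proof}
Start each simulation from $\sigma$ and $Z$, and discard it if it tries to pop below $Z$. Each remaining simulation agrees with the run of $C$ on that string from its true configuration. As $C$ is information lossless, only $w$ has the given output and final state.
\end{proof}

\subsection{Lempel-Ziv 78}

The algorithm LZ \cite{ZL} cuts its input into \emph{phrases} from left to right. Each phrase is the shortest non-empty string that has not yet been a phrase, except that the last may be incomplete. A phrase is coded by its last bit and a pointer to the earlier, possibly empty, phrase that precedes this bit. We use the standard coding, with $\lceil\log i\rceil$ bits for the $i$th pointer. All we need is that an input $x$ with $c$ phrases satisfies
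\begin{equation}\label{eq:LZlength}
|\LZ(x)|=(1+o(1))\,c\log c\qquad(c\to\infty),
\end{equation}
so our results hold for any pointer coding with this property.

\begin{theorem}[\cite{ZL}]\label{thm:ZL}
For every $T\in\ILFST$, $|\LZ(x)|\le|T(x)|+o(|x|)$ as $|x|\to\infty$.
\end{theorem}

\section{Finite-State Depth}

The three depth notions use three different classes of weak observers. This section replaces them by a single family of cost functions, and then bounds FS-depth in terms of dimension.

\subsection{Block Complexity}

\begin{definition}
Let $m\ge2$. Write $x=x_1\cdots x_tx'$ with $|x_i|=m$ and $|x'|<m$. The strings $x_i$ are the \emph{$m$-blocks} of $x$, and the \emph{$m$-block complexity} of $x$ is
\[
\Phi_m(x)=\sum_{i=1}^tK(x_i).
\]
\end{definition}

For fixed $m$ this is just the length of a block code. The following lemma shows that, as $m$ grows, these codes match each of the weak classes uniformly over all strings. Related results are the equivalence of finite-state compression and decompression \cite{DM06}, and the fact that a counter does not help to compress a normal sequence \cite{BCH}.

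\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item For every $m\ge2$ there are $T_m\in\ILFST$ and $k$ such that, for all $x$, $|T_m(x)|=\Phi_m(x)$ and $\DFS k(x)\le\Phi_m(x)+|x|/m+m$.
\item Let $F$ be one of the functions $\DFS k$, or the cost function of an ILUPDC. There is a constant $\gamma$ such that $\Phi_m(x)\le F(x)+\gamma|x|(\log m)/m$ for all $m\ge2$ and all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, $T_m$ keeps the incomplete block in its state and prints $\pi(w)$ whenever a block $w$ is completed. It is lossless because the programs form a prefix-free set. For the second bound, use the FST that prints $w$ on reading $0\pi(w)$, for $|w|=m$, and that copies the rest of its input once it reads $1$ in place of such a codeword.

For part 2, first let $F=\DFS k$, and let $T(y)=x$ with $|y|=\DFS k(x)$. Here $T$ belongs to a finite set depending only on $k$. Let $y_i$ be the part of $y$ read after the transition that prints the first bit of $x_i$, up to and including the transition that prints its last bit. These parts are disjoint. The block $x_i$ is determined by $T$, $m$, $y_i$, the transition printing its first bit, and an offset in the output of that transition. Hence $K(x_i)\le|y_i|+O(\log m)$ when $|y_i|\le m$. When $|y_i|>m$ the same bound follows from \eqref{eq:Kupper}. Now sum over $i$.

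Next let $F$ be the cost function of an ILUPDC, and let $o_i$ be the output printed on $x_i$. At most $m$ chunks are popped while $x_i$ is read. Every chunk except the bottom one equals $0^s$. So the list of the top $m$ chunks, or of all chunks if there are fewer, has a description of $O(\log m)$ bits. Since $|o_i|=O(m)$, Lemma~\ref{lem:decode} gives $K(x_i)\le|o_i|+O(\log m)$. Again sum over $i$.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\Lambda$ assign a real number to each cost function. Assume that, for all $\varepsilon\ge0$, the bound $F(x)\le G(x)+\varepsilon|x|+O(1)$ implies $\Lambda(F)\le\Lambda(G)+\varepsilon$. Then
\[
\inf_k\Lambda(\DFS k)=\inf_{T\in\ILFST}\Lambda(T)=\inf_{U\in\ILUPDC}\Lambda(U)=\lim_{m\to\infty}\Lambda(\Phi_m).
\]
\end{corollary}

\begin{proof}
By part 2 of Lemma~\ref{lem:blocks}, each infimum is at least $\limsup_m\Lambda(\Phi_m)$. By part 1, each is at most $\Lambda(\Phi_m)+1/m$ for every $m$.
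\end{proof}

Taking $\Lambda=\rho$ and $\Lambda=R$ gives
\begin{equation}\label{eq:dim}
\dimFS(S)=\lim_m\rho(\Phi_m),\qquad\DimFS(S)=\lim_mR(\Phi_m).
\end{equation}
We also need to know that fresh strings have large block complexity.

\begin{lemma}\label{lem:freshblocks}
For each $m\ge2$ there is a constant $c_m$ with the following property. If $u$ is fresh over some string and $m$ divides $|u|$, then $\Phi_m(u)$ and $\Phi_m(u^{-1})$ are at least $|u|-c_m$, and the $m$-blocks $u_i$ of $u$ satisfy
\[
\sum_i\min\{K(u_i),K(u_i^{-1})\}\ge|u|-\frac{|u|}{m}-c_m.
\]
\end{lemma}

\begin{proof}
A finite table decodes the programs $\pi(w)$ with $|w|=m$. So $u$ can be recovered quickly from the concatenated programs of the blocks of $u$, or of the blocks of $u^{-1}$. It can also be recovered from the shorter of $\pi(u_i)$ and $\pi(u_i^{-1})$ for each $i$, with one extra bit per block to record the choice. Apply Remark~\ref{rem:fresh}.
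\end{proof}

\subsection{Finite-State Depth and Dimension}

We treat depth levels as real numbers.

\begin{definition}[\cite{DM07,JM}]
The \emph{FS-depth level} of $S$ is
\[
\FSd(S)=\inf_k\sup_{k'}R\big(\DFS k-\DFS{k'}\big).
\]
\end{definition}

In \cite{JM}, depth at least $\alpha$ means that for each $k$ there is a $k'$ for which the difference of the two complexities is at least $\alpha n$ on infinitely many prefixes. That condition holds for every positive $\alpha$ below our level and fails for every $\alpha$ above it. In particular, $S$ is \emph{FS-deep} exactly when its level is positive. The same comments apply to the levels defined in later sections.

Apply Corollary~\ref{cor:transfer} first to $F\mapsto\sup_{k'}R(F-\DFS{k'})$, and then to $G\mapsto-R(\Phi_m-G)$. This gives
\begin{equation}\label{eq:FS}
\FSd(S)=\lim_m\lim_{m'}R(\Phi_m-\Phi_{m'}).
\end{equation}
Our first constraint says that FS-depth requires a gap between the two dimensions.

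\begin{theorem}\label{thm:FS}
Every $S\in\infbins$ satisfies $0\le\FSd(S)\le\DimFS(S)-\dimFS(S)$.
\end{theorem}

\begin{proof}
For the lower bound take $k'=k$. For the upper bound, \eqref{eq:lim} gives $R(\Phi_m-\Phi_{m'})\le R(\Phi_m)-\rho(\Phi_{m'})$. Now use \eqref{eq:dim} and \eqref{eq:FS}.
\end{proof}

\section{Pushdown Depth}

This section studies what a stack can add to a block code. We consider the a.e.\ level of \cite{JM} together with its i.o.\ counterpart.

\begin{definition}
The \emph{PD-depth level} and the \emph{i.o.\ PD-depth level} of $S$ are
\begin{align*}
\PDd(S)&=\inf_{U\in\ILUPDC}\ \sup_{C\in\ILPDC}\rho(U-C),\\
\PDio(S)&=\inf_{U\in\ILUPDC}\ \sup_{C\in\ILPDC}R(U-C).
\end{align*}
We call $S$ \emph{PD-deep}, or \emph{i.o.\ PD-deep}, if the corresponding level is positive.
\end{definition}

By Corollary~\ref{cor:transfer}, with $C$ ranging over $\ILPDC$,
\begin{equation}\label{eq:PD}
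\PDd(S)=\lim_m\sup_C\rho(\Phi_m-C),\qquad\PDio(S)=\lim_m\sup_CR(\Phi_m-C).
\end{equation}

\subsection{Basic Properties of Pushdown Compressors}

Suppose that $C$ reads a string $v$ followed by blocks $x_1,\dots,x_t$ of length $m$. For $j<i$, call $(j,i)$ a \emph{link} if some chunk pushed during $x_j$ is popped during $x_i$. These are the \emph{chunks of the link}. Its \emph{span} is the interval of steps within $x_j$ from the first to the last push of such a chunk, both included. Let $\deg(i)$ be the number of links of the form $(j,i)$, so that $\deg(i)\le m$.

Let $Z_i$ be the list of chunks that are present when $x_i$ begins and are popped during $x_i$. Read from the top, $Z_i$ consists of the chunks of the links $(j,i)$ in decreasing order of $j$, followed by a possibly empty run of consecutive chunks of the stack left by $v$.

\begin{lemma}\label{lem:links}
\begin{enumerate}
\item There are no links $(j,i)$ and $(j',i')$ with $j<j'<i<i'$.
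\item There are at most $2t$ links.
\item Different links have disjoint spans.
\item No chunk present before a span is popped during it. The chunks of a link can be computed from the control at the start of its span and the input read in the span.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, at the end of $x_{j'}$ the chunks of $(j',i')$ would lie above those of $(j,i)$. They would be popped first, contradicting $i<i'$.

By part 1, for each link $(j,i)$ either $j$ is the least index linked to $i$, or $i$ is the greatest index linked to $j$. There are at most $t$ links of each sort, which gives part 2.

For part 3, only links $(j,i)$ and $(j,i')$ with $i<i'$ need attention. At the end of $x_j$, every chunk of $(j,i')$ lies below every chunk of $(j,i)$, and so was pushed earlier.

For part 4, the chunk pushed in the first step of the span of $(j,i)$ stays on the stack until $x_i$. Hence nothing below it is popped during the span, and the span can be simulated from its initial control and its input. The chunks that this simulation leaves lie between the first and last chunks of the link, both included. They are therefore popped during $x_i$, and are exactly the chunks of the link.
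\end{proof}

The first consequence is that each output bit helps to describe at most two blocks: the one on which it is printed, and one later block.

\begin{lemma}\label{lem:two}
For each $C\in\ILPDC$ there is a constant $\gamma$ such that, for all $m\ge2$ and all $x$,
\[
\Phi_m(x)\le2|C(x)|+\gamma|x|\frac{\log m}{m}.
\]
\end{lemma}

\begin{proof}
Take $v$ empty, and let $x_1,\dots,x_t$ be the $m$-blocks of $x$. Let $o_i$ be the output on $x_i$, and let $o_{j,i}$ be the output on the span of the link $(j,i)$. All these outputs have length $O(m)$.

By part 4 of Lemma~\ref{lem:links}, Lemma~\ref{lem:decode} applies to a span with $Z$ empty. So $o_{j,i}$ and $O(\log m)$ further bits determine the input of the span, and then the chunks of the link. Doing this for every link ending at $i$ yields $Z_i$. A further use of Lemma~\ref{lem:decode} yields $x_i$. Thus
\[
K(x_i)\le|o_i|+\sum_{j:\,(j,i)\text{ a link}}|o_{j,i}|+O\big((1+\deg(i))\log m\big).
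\]
Sum over $i$. The terms $|o_i|$ total at most $|C(x)|$. So do the terms $|o_{j,i}|$, because the spans are disjoint. Finally, $\sum_i(1+\deg(i))\le3t$.
\end{proof}

In particular, $\rho(C)\ge\dimFS(S)/2$. Doty and Nichols \cite{DN} asked about the corresponding inequality for pushdown gamblers with unrestricted $\lambda$-transitions, a model that we do not treat here.

The second consequence concerns repetition. A stack could shorten a block of $u^k$ by consulting an earlier copy of that block. Since links do not cross, few blocks get to do so. The bound is uniform in the number of repetitions.

\begin{lemma}\label{lem:powers}
For each $C\in\ILPDC$ there is a constant $\gamma$ with the following property. If $u$ is fresh over $v$ and $|u|=rm$ for positive integers $r$ and $m$, then for all $k\ge1$,
\[
|C(vu^k)|-|C(v)|\ge k|u|\Big(1-\frac1r-\gamma\frac{\log|v|}{m}\Big).
\]
\end{lemma}

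\begin{proof}
Write $u^k=x_1\cdots x_t$ with $|x_i|=m$ and $t=kr$, and let $o_i$ be the output on $x_i$. Call $i$ \emph{bad} if there is a link $(j,i)$ with $j\equiv i\pmod r$.

We first show that at most $t/r$ indices are bad. For each bad $i$ choose one such link, and consider the real interval $(j,i]$. These intervals have distinct right ends, and their lengths are multiples of $r$. By part 1 of Lemma~\ref{lem:links}, any two are nested or disjoint. From each interval remove all chosen intervals strictly contained in it. The maximal ones removed are disjoint, so the length of the remainder is a multiple of $r$. The remainder of $(j,i]$ contains $(i-1,i]$, since the removed intervals have smaller right ends. Its length is therefore at least $r$. The remainders are disjoint subsets of $(0,t]$, which proves the claim.

Now suppose that $i$ is not bad. Given $v$, we describe $u$ by the following data.
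\begin{itemize}
\item The numbers $r$, $m$ and $i\bmod r$, and the other $r-1$ blocks of $u$ written out in full.
\item For each link $(j,i)$ in decreasing order of $j$: the residue $j\bmod r$, the position of the span within $x_j$, and the control at the start of the span.
\item The position, within the stack left by $v$, of the chunks of that stack that belong to $Z_i$.
\item The control at the start of $x_i$, the state at its end, and $o_i$.
\end{itemize}
As $i$ is not bad, each block $x_j$ linked to $i$ is among those written out. Part 4 of Lemma~\ref{lem:links} and a simulation of $C$ on $v$ then give $Z_i$. Lemma~\ref{lem:decode} gives the missing block $x_i$. Since $m\le|v|$, this takes time $2^{O(|v|)}$. The description has length
\[
|u|-m+|o_i|+O\big((1+\deg(i))\log|v|\big).
\]
By Remark~\ref{rem:fresh}, $|o_i|\ge m-O((1+\deg(i))\log|v|)$. Summing over the indices that are not bad, and using $\sum_i\deg(i)\le2t$, gives the result.
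\end{proof}

We next build compressors that exploit mirrored strings without needing a flag to mark the centre. They apply the cancellation rule of Carton and Perifel \cite{CP} to blocks.

Fix $m\ge2$. The compressor $C_m$ keeps a stack of $m$-bit blocks. When it has read a block $w$, it checks whether the top block is $w^{-1}$. If so, it removes that block and prints $1$, and we say that $w$ \emph{cancels}. Otherwise it pushes $w$ and prints $0\pi(w)$.

This needs no $\lambda$-transitions. While reading $w$ into its state, $C_m$ also moves the top block, if there is one, into its state, one bit per step. On the last bit it pushes back whatever is required. Moreover $C_m$ is information lossless. The complete blocks are recovered from the output by replaying the stack, and the incomplete block is held in the state.

\begin{lemma}\label{lem:cancel}
For every $x$,
\[
|C_m(x)|\le\Phi_m(x)+\frac{|x|}{m}-\sum_{i:\ x_i\text{ cancels}}K(x_i).
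\]
Suppose that $yy^{-1}$ occurs in $x$ after a multiple of $m$ bits, and that $m$ divides $|y|$. Then for each block of $y$, exactly one of that block and its mirror image in $y^{-1}$ cancels.
\end{lemma}

\begin{proof}
The inequality follows from the definition of $C_m$. For the second statement, note that no block on the stack ever lies directly on its own reversal. Suppose that $C_m$ reads $w$ and then $w^{-1}$. If $w$ is pushed, then $w^{-1}$ cancels. If $w$ cancels, then the newly exposed block, if any, is not $w$, so $w^{-1}$ is pushed. In both cases exactly one of the two cancels and the stack is restored. Writing $y=wy'$, induction on the number of blocks shows that $yy^{-1}$ restores the stack and has one cancellation in each mirror pair.
\end{proof}

\subsection{Comparison with Finite-State Depth}

We can now prove the constraints on the two pushdown levels. The lower bound on $p^*$ holds because a gain made infinitely often can be added to a gain made almost everywhere.

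\begin{theorem}\label{thm:PD}
Let $S\in\infbins$, and put $d=\dimFS(S)$, $d^*=\DimFS(S)$, $f=\FSd(S)$, $p=\PDd(S)$ and $p^*=\PDio(S)$. Then
\[
0\le p\le\frac d2\qquad\text{and}\qquad f+p\le p^*\le\frac{d^*+f}{2}.
\]
\end{theorem}

\begin{proof}
Taking $C=U$ in the definition shows that $p\ge0$. By Lemma~\ref{lem:two} and \eqref{eq:dim}, every $C\in\ILPDC$ has $\rho(C)\ge d/2$. So $\rho(\Phi_m-C)\le\rho(\Phi_m)-d/2$ by \eqref{eq:lim}, and \eqref{eq:PD} gives $p\le d/2$.

Again by \eqref{eq:lim},
\[
\sup_CR(\Phi_m-C)\ge R(\Phi_m-\Phi_{m'})+\sup_C\rho(\Phi_{m'}-C).
\]
Letting $m'\to\infty$ and then $m\to\infty$ gives $p^*\ge f+p$.

For the last bound fix $m$ and $C$, and let $\gamma$ be the constant of Lemma~\ref{lem:two}. For all $m'$ and $n$,
\[
2(\Phi_m-C)[n]\le\Phi_m[n]+(\Phi_m-\Phi_{m'})[n]+\gamma\frac{\log m'}{m'}.
\]
Take the upper limit in $n$ and let $m'\to\infty$, to obtain
\[
2R(\Phi_m-C)\le R(\Phi_m)+\lim_{m'}R(\Phi_m-\Phi_{m'}).
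\]
The right side does not depend on $C$, and tends to $d^*+f$ as $m\to\infty$.
\end{proof}

\section{Lempel-Ziv Depth}

Both the a.e.\ and the i.o.\ form of LZ-depth are defined in \cite{JM}. This section proves the constraints on their levels, and then gives the phrase counts needed for our construction.

\begin{definition}
The \emph{LZ-depth level} and the \emph{i.o.\ LZ-depth level} of $S$ are
\[
\LZd(S)=\inf_{T\in\ILFST}\rho(T-\LZ),\qquad\LZio(S)=\inf_{T\in\ILFST}R(T-\LZ).
\]
We call $S$ \emph{LZ-deep}, or \emph{i.o.\ LZ-deep}, if the corresponding level is positive.
\end{definition}

By Corollary~\ref{cor:transfer},
\begin{equation}\label{eq:LZ}
\LZd(S)=\lim_m\rho(\Phi_m-\LZ),\qquad\LZio(S)=\lim_mR(\Phi_m-\LZ).
\end{equation}

\subsection{Comparison with Finite-State Depth}

Jordon and Moser \cite{JM} checked that one particular FS-deep sequence is i.o.\ LZ-deep. The following theorem shows that this is true of all of them.

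\begin{theorem}\label{thm:LZ}
Every $S\in\infbins$ satisfies $0\le\LZd(S)\le\dimFS(S)$ and
\[
\FSd(S)+\LZd(S)\le\LZio(S)\le\DimFS(S).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:ZL} gives $\LZd(S)\ge0$. The two bounds by dimensions hold because $|\LZ(x)|\ge0$. By \eqref{eq:lim},
\[
R(\Phi_m-\LZ)\ge R(\Phi_m-\Phi_{m'})+\rho(\Phi_{m'}-\LZ).
\]
Let $m'\to\infty$ and then $m\to\infty$, and use \eqref{eq:FS} and \eqref{eq:LZ}.
\end{proof}

\subsection{Counting Phrases}

We begin with two standard upper bounds. The first is the counting argument used for repeated strings in \cite{MMP}.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item A string of length at most $N$ with period $q$ contains at most $\sqrt{2qN}$ non-overlapping, pairwise distinct, non-empty substrings.
\item A set of strings of total length $N\le n$ has at most $(N+o(n))/\log n$ members, uniformly in $N$ as $n\to\infty$.
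\end{enumerate}
\end{lemma}

\begin{proof}
In part 1 there are at most $q$ distinct substrings of each length. So the $i$th shortest has length at least $i/q$, and $c$ of them have total length at least $c^2/(2q)$. In part 2 there are $O(n/\log^2n)$ strings shorter than $\log n-2\log\log n$, and the set has at most $N/(\log n-2\log\log n)$ other members.
\end{proof}

For the lower bound, we show that neither a fresh string nor its mirror image contains a long copy of anything seen before. The coefficient $1$ in front of $\log|v|$ is what will make our estimate for LZ exact.

\begin{lemma}\label{lem:match}
There is a constant $\gamma_1$ with the following property. Let $u$ be fresh over $v$. Suppose that $w$ has an occurrence in $vuu^{-1}$ lying within the displayed $u$ or within the displayed $u^{-1}$, and another occurrence that ends before this one begins. Then $|w|\le\log|v|+\gamma_1\log|u|$.
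\end{lemma}

\begin{proof}
Split the earlier occurrence as $w_0w_1w_2$, where the three possibly empty parts lie in $v$, $u$ and $u^{-1}$ respectively.

Either $w_0$ or $w_0^{-1}$ is a substring of $u$. So $u$ is described, given $v$, by the position of $w_0$ in $v$, the position, length and orientation of its copy in $u$, and the other $|u|-|w_0|$ bits of $u$. The first item takes $\lceil\log|v|\rceil$ bits, a length known to the decoder. By Remark~\ref{rem:fresh}, $|w_0|\le\log|v|+O(\log|u|)$.

Now let $y$ be $w_1$ or $w_2$. We claim that $u$ has two non-overlapping substrings of length $\lfloor|y|/2\rfloor$ that are equal or are reversals of each other. This is clear if $y$ lies in the same half of $uu^{-1}$ as the later occurrence of $w$. Otherwise both $y$ and $y^{-1}$ occur in $u$. Take the first $\lfloor|y|/2\rfloor$ bits of whichever starts first, breaking a tie arbitrarily, and the last $\lfloor|y|/2\rfloor$ bits of the other. These do not overlap and are reversals of each other.

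Omitting one of the two substrings gives a description of $u$ of length $|u|-\lfloor|y|/2\rfloor+O(\log|u|)$. Hence $|y|=O(\log|u|)$. Adding the three bounds completes the proof.
\end{proof}

\section{Separation of the Three Notions}

This section shows that there are no constraints beyond those already proved. Fix real numbers $d,d^*,f,p,p^*,l,l^*$ satisfying \eqref{eq:polytope}. We build a sequence $S$ having exactly these values.

\subsection{Construction of the Sequence}

A \emph{profile} is a vector $(h,a,b,g)$ of non-negative reals with $2a\le h$, $b\le h$ and $h+g\le1$. Informally, $h$ is the share of the bits that no finite-state machine compresses. Of this, a stack saves $a$ and LZ saves $b$. A further share $g$ is compressed by large finite-state machines but not by small ones. By \eqref{eq:polytope},
\[
A=(d,\,p,\,l,\,0)\qquad\text{and}\qquad B=(d^*-f,\ p^*-f,\ l^*-f,\ f)
\]
are profiles, and $A\le B$ in every coordinate. The sequence alternates between them.

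Put $n_e=2^{e^2}$. The sequence begins with $0^{n_5}$. For $e\ge6$, \emph{stage} $e$ extends it from length $n_{e-1}$ to length $n_e$. The stage is divided into \emph{rounds} of length $2^{4e}$, a number that divides both $n_{e-1}$ and $n_e$. Odd stages use the profile $A$ and even stages use $B$.

Let $2^{j(e)}$ be the largest power of $2$ dividing $e$. For each $j\ge1$ fix a string $r_j$ of length $2^j$ that is fresh over $0^{2^j}$. As in \cite{JM}, the string $r_j$ is assigned to the infinitely many stages with $j(e)=j$.

A round of stage $e$ with profile $(h,a,b,g)$ consists of six segments, some possibly empty, in the following order.
\begin{center}
\begin{tabular}{cll}
type $\tau$ & segment & weight $w_\tau$\\ \hline
1 & $u$ & $h-\max\{2a,b\}$\\
2 & $uu^{-1}$ & $2a-\min\{2a,b\}$\\
3 & $u^k$, with $|u|=2^{2e}$ & $b-\min\{2a,b\}$\\
4 & $u^k(u^{-1})^k$, with $|u|=2^{2e}$ & $\min\{2a,b\}$\\
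5 & a power of $r_{j(e)}$ & $g$\\
6 & a string of zeros & $1-h-g$
\end{tabular}
\end{center}
The weights are non-negative and sum to $1$. They satisfy
\begin{equation}\label{eq:weights}
h=w_1+w_2+w_3+w_4,\qquad a=\frac{w_2+w_4}{2},\qquad b=w_3+w_4,\qquad g=w_5.
\end{equation}

For $\tau\le5$, the length of the segment of type $\tau$ is any non-negative multiple of $2^{2e+1}$ in the interval $(w_\tau2^{4e}-2^{2e+2},\,w_\tau2^{4e}]$. The sixth segment fills the rest of the round. In odd stages the fifth segment is empty.

In each non-empty segment of type 1 to 4, a new string $u$ of the required length is chosen, fresh over the entire prefix $v$ that precedes the segment. This is possible since
\begin{equation}\label{eq:sizes}
2^{2e}\le|u|\le2^{4e}\le|v|\le2^{e^2}.
\end{equation}
Note that $2^{2e}$ divides both $|u|$ and $|v|$. This completes the definition of $S$.

If the seven numbers are computable, then so are the weights. Suitable segment lengths can then be computed from rational approximations, and fresh strings can be found by search. So in that case $S$ can be chosen computable.

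\subsection{Compression of the Sequence}

Define $h(n),a(n),b(n),g(n)$ by \eqref{eq:weights}, with $w_\tau$ replaced by the fraction of the first $n$ positions that lie in segments of type $\tau$. A round has length $o(n)$ when it starts at position $n$. Consequently, errors of $o(2^{4e})$ per round of stage $e$, together with an error of $O(2^{4e})$ for the last incomplete round, add up to $o(n)$ on $S\pre n$. We use this without further comment.

In particular, if $\theta(n)$ is the fraction of the first $n$ positions that lie in even stages, then
\begin{equation}\label{eq:profile}
\big(h(n),a(n),b(n),g(n)\big)=(1-\theta(n))A+\theta(n)B+o(1).
\end{equation}
For $j\ge0$ let $E_j=\{n_e:e\ge6,\ j(e)=j\}$, which is an infinite set. As $n_{e-1}/n_e\to0$, the vector in \eqref{eq:profile} tends to $A$ along $E_0$, and to $B$ along each $E_j$ with $j\ge1$.

The next lemma confirms the informal meaning of a profile.

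\begin{lemma}\label{lem:estimates}
Let $m\ge2$ be a fixed power of $2$ and let $C\in\ILPDC$ be fixed. As $n\to\infty$:
\begin{enumerate}
\item $h(n)-o(1)\le\Phi_m[n]\le h(n)+g(n)+\varepsilon_m+o(1)$.
\item For fixed $j\ge1$ and $n\in E_j$,
\begin{align*}
\Phi_m[n]&\ge d^*-c_m2^{-j}-o(1)&&\text{if }2^j\ge m,\\
\Phi_m[n]&\le d^*-f+2^j/m+\varepsilon_m+o(1)&&\text{if }2^j\le m.
\end{align*}
\item $C[n]\ge h(n)-a(n)-o(1)$.
\item $C_m[n]\le\Phi_m[n]-a(n)+2/m+o(1)$.
\item $\LZ[n]=h(n)-b(n)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In all but finitely many stages $m$ divides $2^{2e}$. Every segment, and every copy of $u$ or $u^{-1}$, then consists of whole $m$-blocks of $S$.

For part 1, a segment of type 1 to 4 is a concatenation of copies of $u$ and $u^{-1}$. By Lemma~\ref{lem:freshblocks} and \eqref{eq:sizes}, it contributes at least $1-c_m2^{-2e}$ per bit to $\Phi_m$. By \eqref{eq:Kupper}, every segment contributes at most $1+\varepsilon_m$ per bit, and a segment of type 6 at most $\varepsilon_m$ per bit.

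For part 2, all but $o(n)$ positions of the prefix lie in its last stage, where the profile is $B$ and the segments of type 5 are powers of $r_j$. If $2^j\ge m$, these segments contribute at least $1-c_m2^{-j}$ per bit, by Lemma~\ref{lem:freshblocks}. If $2^j\le m$, they contribute at most $2^j/m+\varepsilon_m$ per bit, by \eqref{eq:Kupper}. The other segments are treated as in part 1.

For part 3, consider the segments of types 1 and 3, and the first halves of the segments of types 2 and 4. Together they make up a fraction $h(n)-a(n)+o(1)$ of the prefix. Each is a power of a string that is fresh over everything before it. In stage $e$, apply Lemma~\ref{lem:powers} with block length $2^e$. By \eqref{eq:sizes}, $C$ prints at least $1-2^{-e}-\gamma e^22^{-e}$ bits per input bit on each of these strings, and this tends to $1$.

For part 4, a segment of type 2 or 4 has the form $yy^{-1}$, where $y$ is a power of $u$. By Lemmas~\ref{lem:cancel} and~\ref{lem:freshblocks}, the blocks of this segment that cancel have total complexity at least $|y|(1-1/m-c_m2^{-2e})$. The strings $y$ in the completed segments of the prefix have total length $na(n)+o(n)$. Now use the inequality of Lemma~\ref{lem:cancel}.

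For part 5, let $c(n)$ be the number of phrases in the parsing of $S$ that end within $S\pre n$. The parsing of $S\pre n$ has $c(n)$ or $c(n)+1$ phrases. Let $N=n(h(n)-b(n))$, which is the number of positions of the prefix in segments of types 1 and 2. We claim that
\begin{equation}\label{eq:phrases}
c(n)\log n=N+o(n).
\end{equation}
Suppose that $n_{e-1}<n\le n_e$, so that $\log n=(1+o(1))e^2$. Cut each segment of type 2 or 4 into its two halves. Each round then consists of at most eight \emph{pieces}. We have $n_{e-2}\le2^{3-2e}n$, and $O(2^{-4e}n)$ rounds of stages $e-1$ and $e$ meet the prefix. So the prefix meets $o(n/\log n)$ pieces.

We first bound $c(n)$ from above. There are $o(n/\log n)$ phrases that end within $S\pre n_{e-2}$ or cross a boundary between pieces. A piece of type 3 to 6 in stage $e-1$ or $e$ has length at most $2^{4e}$ and a period of at most $2^{2e}$. By part 1 of Lemma~\ref{lem:count}, it contains $O(2^{3e})$ phrases. All such pieces together contain $O(2^{-e}n)=o(n/\log n)$ phrases. The remaining phrases lie in pieces of types 1 and 2. They are distinct and have total length at most $N$, so by part 2 of Lemma~\ref{lem:count} there are at most $(N+o(n))/\log n$ of them.

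We next bound $c(n)$ from below. Consider the intersection of a phrase with a piece of type 1 or 2 in a stage up to $e$. Without its last bit, this intersection is a substring of an earlier phrase. By Lemma~\ref{lem:match} and \eqref{eq:sizes}, the intersection has length at most
\[
M=e^2+4\gamma_1e+1=(1+o(1))\log n.
\]
So at least $L/M-1$ phrases end in such a piece of length $L$. The pieces of types 1 and 2 lying wholly in the prefix have total length $N-o(n)$, and there are $o(n/\log n)$ of them. Hence $c(n)\ge(N-o(n))/\log n$, which proves \eqref{eq:phrases}.

If $c(n)\ge n/\log^2n$, then $\log c(n)=(1-o(1))\log n$. Otherwise both $c(n)\log c(n)$ and $c(n)\log n$ are $o(n)$. In either case \eqref{eq:phrases} gives $c(n)\log c(n)=N+o(n)$, and part 5 follows from \eqref{eq:LZlength}.
\end{proof}

\subsection{The Range of the Depth Levels}

We now prove the main theorem. The odd stages of $S$ fix the three quantities defined by lower limits, and the even stages fix the four defined by upper limits.

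\begin{theorem}\label{thm:main}
Let $d,d^*,f,p,p^*,l,l^*$ be real numbers. There is a sequence $S\in\infbins$ with
\begin{gather*}
\dimFS(S)=d,\qquad\DimFS(S)=d^*,\qquad\FSd(S)=f,\\
\PDd(S)=p,\qquad\PDio(S)=p^*,\\
\LZd(S)=l,\qquad\LZio(S)=l^*
\end{gather*}
if and only if the inequalities \eqref{eq:polytope} hold. If they hold and the seven numbers are computable, then $S$ can be chosen computable.
\end{theorem}

\begin{proof}
The identity transducer shows that $\DimFS(S)\le1$. The other inequalities are necessary by Theorems~\ref{thm:FS}, \ref{thm:PD} and~\ref{thm:LZ}.

Conversely, assume \eqref{eq:polytope}, and let $S$ be the sequence constructed above. We have already seen that it can be chosen computable when the numbers are. We evaluate the limits in \eqref{eq:dim}, \eqref{eq:FS}, \eqref{eq:PD} and \eqref{eq:LZ} along powers of $2$. Since $A\le B$, \eqref{eq:profile} gives
\begin{equation}\label{eq:between}
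A-o(1)\le\big(h(n),a(n),b(n),g(n)\big)\le B+o(1).
\end{equation}

We start with the upper bounds. By parts 1, 3 and 5 of Lemma~\ref{lem:estimates}, for all powers of two $m,m'\ge2$ and all $C\in\ILPDC$,
\begin{align*}
\Phi_m[n]&\le g(n)+h(n)+\varepsilon_m+o(1),\\
(\Phi_m-C)[n]&\le g(n)+a(n)+\varepsilon_m+o(1),\\
(\Phi_m-\LZ)[n]&\le g(n)+b(n)+\varepsilon_m+o(1),\\
(\Phi_m-\Phi_{m'})[n]&\le g(n)+\varepsilon_m+o(1).
\end{align*}
Let $n\to\infty$ along $E_0$ in the first three lines. Since $\varepsilon_m\to0$, this shows that $\dimFS(S)\le d$, $\PDd(S)\le p$ and $\LZd(S)\le l$. Next apply the upper bound in \eqref{eq:between} to all four lines. This shows that $\DimFS(S)\le d^*$, $\PDio(S)\le p^*$, $\LZio(S)\le l^*$ and $\FSd(S)\le f$.

We turn to the lower bounds. By parts 1, 4 and 5 of Lemma~\ref{lem:estimates} and the lower bound in \eqref{eq:between},
\[
\rho(\Phi_m)\ge d,\qquad\rho(\Phi_m-C_m)\ge p-\frac2m,\qquad\rho(\Phi_m-\LZ)\ge l.
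\]
Hence $\dimFS(S)=d$, $\PDd(S)=p$ and $\LZd(S)=l$.

Finally, fix $m$ and $\eta>0$. Choose $j$ with $2^j\ge m$ and $c_m2^{-j}\le\eta$. Every sufficiently large power of two $m'$ satisfies $m'\ge2^j$ and $(2^j+2)/m'+\varepsilon_{m'}\le\eta$. Along $E_j$, parts 2, 4 and 5 of Lemma~\ref{lem:estimates} give
\begin{align*}
\Phi_m[n]&\ge d^*-\eta-o(1),&\Phi_{m'}[n]&\le d^*-f+\eta+o(1),\\
C_{m'}[n]&\le d^*-p^*+\eta+o(1),&\LZ[n]&=d^*-l^*+o(1).
\end{align*}
It follows that
\begin{align*}
R(\Phi_m)&\ge d^*-\eta,&\lim_{m'}R(\Phi_m-\Phi_{m'})&\ge f-2\eta,\\
\sup_CR(\Phi_m-C)&\ge p^*-2\eta,&R(\Phi_m-\LZ)&\ge l^*-\eta.
\end{align*}
As $\eta$ and $m$ were arbitrary, the remaining four values are also as claimed.
\end{proof}

Projecting onto three coordinates gives the range of the levels compared in \cite{JM}, and the range of the three i.o.\ levels.

\begin{corollary}\label{cor:pyramid}
\begin{enumerate}
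\item A triple $(f,p,l)$ equals $(\FSd(S),\PDd(S),\LZd(S))$ for some $S\in\infbins$ if and only if
\[
f,p,l\ge0,\qquad f+2p\le1,\qquad f+l\le1.
\]
When $f=0$, the sequence can be chosen normal.
\item A triple $(f,p^*,l^*)$ equals $(\FSd(S),\PDio(S),\LZio(S))$ for some $S\in\infbins$ if and only if
\[
0\le f\le p^*\le\frac{1+f}{2},\qquad f\le l^*\le1.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both sets of inequalities follow from \eqref{eq:polytope}. For the converse in part 1, take $d=1-f$, $d^*=1$, $p^*=f+p$ and $l^*=f+l$. If $f=0$, then $d=1$ and the sequence is normal. For the converse in part 2, take $d=p=l=0$ and $d^*=1$.
\end{proof}

Forgetting the numerical values gives all logical relations between the five notions of depth.

\begin{corollary}\label{cor:logic}
Every FS-deep sequence is i.o.\ PD-deep and i.o.\ LZ-deep. Every PD-deep sequence is i.o.\ PD-deep, and every LZ-deep sequence is i.o.\ LZ-deep. Any assignment of truth values to the five properties that respects these four implications is realised by a computable binary sequence. In particular, all eight combinations of being or not being FS-deep, PD-deep and LZ-deep occur.
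\end{corollary}

\begin{proof}
The implications follow from $f+p\le p^*$ and $f+l\le l^*$. Given an assignment that respects them, put $d=1/2$ and $d^*=1$. Set each of $f,p,l$ to $1/4$ or $0$, and each of $p^*,l^*$ to $1/2$ or $0$, according to whether the corresponding property is to hold. These rational values satisfy \eqref{eq:polytope}.
\end{proof}

\begin{remark}
The construction also applies to pebble depth \cite{JMpebble}. This is the a.e.\ notion that compares $\DFS k$ with the analogous complexity for pebble transducers, and no sequence that is pebble deep but not PD-deep is given in \cite{JMpebble}.

Take $d=d^*=l=l^*=1$ and $f=p=p^*=0$, and let the segment of type 3 fill each round. Every round then has the form $u^{|u|}$. Encode a prefix by listing the strings $u$ of its complete rounds, each with its bits doubled and followed by $01$, and then writing $10$ and the incomplete round. This takes $o(n)$ bits. A transducer with one pebble recovers the prefix: it prints $0^{n_5}$, then prints each $u$ once for every bit of $u$, using the pebble to keep count, and finally copies the incomplete round. On the other hand, $d=1$ gives $\DFS k(S\pre n)=n-o(n)$ for every $k$, by Corollary~\ref{cor:transfer}. So this computable normal sequence has pebble depth at least $\alpha$ for every $0<\alpha<1$, and is not even i.o.\ PD-deep.
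\end{remark}

\end{document}
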